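\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathbb R^{2\times2}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Hierarchical structured deformations of harmonic materials]{A closed formula for the relaxed energy of hierarchical structured deformations of planar harmonic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The energy of a structured deformation is defined by relaxation, and its bulk density is the value of a cell problem in which elastic oscillations interact with submacroscopic jumps. We solve this problem in the plane for a class of nonconvex, frame-indifferent bulk densities: harmonic materials with a convex dilatational term of quadratic growth, including $\mu\dist^2(\cdot,SO(2))$. The number of levels is arbitrary, and the interfacial density is any continuous, even, coercive, subadditive, one-homogeneous function of the jump and the normal. Gradients converge weakly in $L^2$ at every level, and non-interpenetration is not imposed. The relaxed density is an explicit maximum over one real parameter. For $\mu\dist^2(\cdot,SO(2))$ with interfacial density $\kappa|[u]|$, it reduces to one integral of a piecewise rational function. The lower bound uses the recently established quasiconvexity of the Burkholder--\v Sver\'ak function. It is matched by laminates in which the orientations and the levels of the jumps can be prescribed freely.
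\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A body that slips or separates along many small interfaces may undergo a smooth macroscopic deformation which says little about the deformation of its constituents. The structured deformations of Del Piero and Owen \cite{DPO} record both. They are pairs $(g,G)$, where $g$ is the macroscopic deformation and $G$ is the part of $\nabla g$ produced by smooth submacroscopic changes. The remainder $\nabla g-G$ is produced by \emph{disarrangements}. Starting from
\begin{equation}\label{E}
E(u;O)\coloneqq\int_O W(\nabla u)\de x+\int_{O\cap S_u}\psi([u],\nu_u)\de\cH^{1},
\end{equation}
written here in the plane, Choksi and Fonseca \cite{CF} assigned to $(g,G)$ the least limiting energy of sequences with $u_n\to g$ and $\nabla u_n\rightharpoonup G$. They proved that this is an integral functional with bulk density
\begin{equation}\label{cell}
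H(A,B)=\inf\Big\{E(u;Q):u\in SBV(Q;\R^2),\ u=Ax\text{ on }\partial Q,\ \int_Q\nabla u\de x=B\Big\}.
\end{equation}

Deseri and Owen \cite{DO} introduced hierarchies $(g,G_1,\dots,G_L)$, with one field for each submacroscopic level. Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ} proved an approximation theorem for these objects and gave them an energy by recursion. In \cite[Section~4]{BMMOZ} they asked about the direct relaxation of \eqref{E}, and in particular how its density depends on $\nabla g,G_1,\dots,G_L$. Integral representations were subsequently obtained by the global method \cite{BMZ,BMMOZ2}, and the two-level theory was extended to measures \cite{KKMZ} and to more general surface terms \cite{DF}. In these works the densities are values of variational problems such as \eqref{cell}.

Those values are known explicitly when bulk and interfacial effects decouple. The case $W=0$ was treated in \cite{OP,BMMO} and solved in general by \v Silhav\'y \cite{Sil}; the result is a sublinear function $\Phi(A-B)$. For convex $W$ one has $H(A,B)=W(B)+\Phi(A-B)$, which underlies the explicit hierarchical example in \cite[Section~3.3]{BMMOZ}. However, a frame-indifferent density that vanishes exactly on the rotations is never convex, and Larsen \cite{Lar} showed that $H$ is in general not additive. To our knowledge, \eqref{cell} has not been computed for a standard energy of finite elasticity in dimension greater than one, even with a single submacroscopic level.

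Our main result, Theorem~\ref{main}, computes the directly relaxed energy in the plane, for every $L$ and at every hierarchical structured deformation. It applies to the harmonic materials of John \cite{John} and to general anisotropic interfacial densities, under the assumptions of Definition~\ref{adm} and for the convergence in Definition~\ref{conv}. The model case is
\[
W(F)=\mu\dist^2(F,SO(2)),\qquad \psi(\lambda,\nu)=\kappa|\lambda|.
\]
Let $F^+$ and $F^-$ be the conformal and anticonformal parts of $F$, and let $|F|_*$ be the sum of its singular values. Put $B_0\coloneqq A$, $\Lambda\coloneqq\sum_{\ell=1}^L|B_{\ell-1}-B_\ell|_*$, and $y\coloneqq|A^--B_L^-|$. Then the relaxed bulk density is
\begin{equation}\label{model}
\begin{split}
H_L(A,B_1,\dots,B_L)={}&W^{**}(B_L)+\kappa\Lambda\\
&+\mu\int_{e^{-\kappa/\mu}}^1\Big[\Big(1-\frac y\theta\Big)_+^2-\frac{4|A^+|^2}{(1+\theta)^2}-\frac{\Lambda-2y}{\theta}\Big]_+\de\theta .
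\end{split}
\end{equation}
The first line is the additive formula. The second is the exact interaction between elasticity and disarrangements. For example, the value of \eqref{cell} at $A=B=0$ is $\mu(1-e^{-\kappa/\mu})$.

The proof has two parts. For the lower bound we build quasiconvex minorants of $W$ with linear growth by superposing dilates of a function due to Burkholder and \v Sver\'ak \cite{Sve}. Superposition of these dilates appears in \cite{BMS}. The quasiconvexity of the function, which implies Iwaniec's conjecture on the Beurling--Ahlfors transform, was proved in \cite{Aetal}. The new point here is a choice of dilations, adapted to $W$, for which the bound is exact. For the upper bound we laminate in an enlarged space whose coordinates include the amounts of each type of jump. One step is a staircase laminate in the sense of \cite{Far,CFM}. The other shows that arbitrary orientations and levels of the jumps can be accommodated at no additional cost.

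The plan of the paper is as follows. Section~\ref{sec2} fixes the assumptions and collects the known results that we use. In Section~\ref{sec3} we state and prove the formula and work out the model case. Section~\ref{sec4} discusses its scope and some open questions.

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^2$ is a bounded connected open set with Lipschitz boundary, and $Q\coloneqq(-\frac12,\frac12)^2$.
\item We identify $\R^2$ with $\C$, and $a\cdot b$ is the real scalar product. We identify $F\in\M$ with $(F^+,F^-)\in\C^2$ through $Fz=F^+z+F^-\bar z$. Thus
\[
\det F=|F^+|^2-|F^-|^2,\quad |F|^2=2|F^+|^2+2|F^-|^2,\quad |F|_*=2\max\{|F^+|,|F^-|\}.
\]
A matrix has rank at most one exactly when $|F^+|=|F^-|$, and in that case $|F|=|F|_*$. Also, $SO(2)=\{|F^+|=1,\ F^-=0\}$.
\item For $u\in BV$ we write $Du=\nabla u\,\mathcal L^2+D^su$. For $u\in SBV$, $D^su=[u]\otimes\nu_u\,\cH^1$ on the jump set $S_u$.
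\item If $f$ is positively one-homogeneous and $\mathsf m$ is a measure, then $f(\mathsf m)(O)\coloneqq\int_O f(\mathrm d\mathsf m/\mathrm d|\mathsf m|)\de|\mathsf m|$.
\item $r_+\coloneqq\max\{r,0\}$ and $r_+^2\coloneqq(r_+)^2$. The convex and quasiconvex envelopes of $W$ are $W^{**}$ and $QW$. The constant $C$ may change from line to line.
\end{itemize}

\section{Preliminaries on hierarchical structured deformations}\label{sec2}

\subsection{Approximation and definition of the energy}

\begin{definition}[Energy densities]\label{adm}
A pair $(W,\psi)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item $W(F)=w(|F^+|)+\beta|F^-|^2$, where $\beta>0$ and $w\colon[0,\infty)\to[0,\infty)$ is convex, locally Lipschitz, vanishes exactly at $1$, and satisfies $C^{-1}r^2-C\le w(r)\le C(1+r^2)$.
\item $\psi\colon\R^2\times\mathbb S^1\to[0,\infty)$ is continuous, positively one-homogeneous and subadditive in $\lambda$, and even in each variable. Moreover,
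\[
\kappa\coloneqq\min\{\psi(\lambda,\nu):|\lambda|=|\nu|=1\}>0.
\]
\end{enumerate}
\end{definition}

Such pairs belong to the class $\mathcal{ED}(2)$ of \cite[Definition~2.5]{BMMOZ}. The density $W$ is a function of $|F^+|$ minus $\beta\det F$, which is the form of a harmonic material. It is frame-indifferent and isotropic, and it vanishes exactly on $SO(2)$. Writing $w^+(r)\coloneqq w(\max\{r,1\})$ and $w^-(r)\coloneqq w(\min\{r,1\})$, we have $w=w^++w^-$ and
\[
W^{**}(F)=w^+(|F^+|)+\beta|F^-|^2.
\]
The evenness of $\psi$ is automatic if $\psi$ is frame-indifferent, because $-I\in SO(2)$.

The next definition is \cite[Definition~3.2]{BMMOZ} with $p=2$, except that we allow $g\in BV$.

\begin{definition}\label{conv}
Let $X_L\coloneqq BV(\Omega;\R^2)\times L^2(\Omega;\M)^L$. A family $u_{n_1,\dots,n_L}\in SBV(\Omega;\R^2)$ converges to $(g,G_1,\dots,G_L)\in X_L$ if the following conditions hold, with $g_{n_1,\dots,n_L}\coloneqq u_{n_1,\dots,n_L}$.
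\begin{itemize}
\item[(i)] For $1\le\ell<L$, the $L^1$ limit $g_{n_1,\dots,n_\ell}\coloneqq\lim_{n_{\ell+1}}g_{n_1,\dots,n_{\ell+1}}$ exists and belongs to $SBV$. Moreover, $g_{n_1}\to g$ in $L^1$.
\item[(ii)] For $1\le\ell\le L$, $\lim_{n_1}\cdots\lim_{n_\ell}\nabla g_{n_1,\dots,n_\ell}=G_\ell$, each limit being a weak limit in $L^2$.
\end{itemize}
The relaxed energy is
\[
I_L(g,G_1,\dots,G_L)\coloneqq\inf\Big\{\liminf_{n_1\to\infty}\cdots\liminf_{n_L\to\infty}E(u_{n_1,\dots,n_L};\Omega)\Big\},
\]
where the infimum is taken over all such families.
\end{definition}

For $L=1$ and $g\in SBV$ this is the Choksi--Fonseca energy.

We regard $\psi$ as a function of the matrix $\lambda\otimes\nu$. For $0\le t\le\kappa$ and $M\in\M$, let
\begin{equation}\label{Phi}
\Phi_t(M)\coloneqq\inf\Big\{\sum_j\big(\psi(M_j)-t|M_j|\big):M=\sum_jM_j,\ \operatorname{rank}M_j\le1\Big\},
\end{equation}
where the sums are finite, and let $\Phi\coloneqq\Phi_0$. This is \v Silhav\'y's envelope \cite{Sil}, applied to $\psi(\lambda,\nu)-t|\lambda|$. The functions $\Phi_t$ are nonnegative, sublinear, and Lipschitz uniformly in $t$. The map $t\mapsto\Phi_t(M)$ is an infimum of affine functions, so it is concave and upper semicontinuous, hence continuous, on $[0,\kappa]$. If $\psi=\kappa|\lambda|$, then $\Phi_t=(\kappa-t)|\cdot|_*$.

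The following lemma is a standard sawtooth construction.

\begin{lemma}\label{saw}
For every $M\in L^1(\Omega;\M)$ there are $z_n\in SBV(\Omega;\R^2)$ with $z_n\to0$ in $L^1$, $\nabla z_n=-M$, and
\[
\limsup_{n\to\infty}\int_{S_{z_n}}\psi([z_n],\nu_{z_n})\de\cH^1\le\int_\Omega\Phi(M)\de x.
\]
\end{lemma}

\begin{proof}
Suppose first that $M=\lambda\otimes\nu\,\chi_{Q'}$ for a square $Q'\subset\Omega$. Take $z_n=-n^{-1}\lambda\,\{n\,x\cdot\nu\}\chi_{Q'}$, where the braces denote the fractional part. The interfacial energy of $z_n$ tends to $\psi(\lambda,\nu)|Q'|$. This energy is subadditive under sums of functions. By \eqref{Phi}, the lemma therefore holds, up to an arbitrarily small error, for step functions on finitely many squares.

In general, approximate $M$ in $L^1$ by such a step function $M'$. By \cite[Theorem~2.3 and Remark~2.4]{BMMOZ}, there is a sequence in $SBV$ which tends to $0$ in $L^1$, has gradient exactly $M'-M$, and has total variation at most $C\|M-M'\|_{L^1}$. Add this sequence to the one for $M'$ and diagonalize.
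\end{proof}

\subsection{Three results from the calculus of variations}
For $a,b\in\C$, define
\begin{equation}\label{S}
\cS(a,b)\coloneqq2|b|+\big((1-|b|)_+^2-|a|^2\big)_+=
\begin{cases}1-|a|^2+|b|^2&\text{if }|a|+|b|\le1,\\ 2|b|&\text{otherwise.}\end{cases}
\end{equation}
Up to normalization, this is the Burkholder--\v Sver\'ak function.

\begin{theorem}[{\cite[Theorem~1]{Aetal}}]\label{sverak}
The function $F\mapsto\cS(F^+,F^-)$ is quasiconvex.
\end{theorem}

For convenience we include a short proof in our normalization. It uses a vector-valued, second-order version of the obstacle-problem decomposition of Ouyang, Spector, and Stockdale \cite{OSS}. No novelty is claimed for it.

\begin{proof}
Write $\cS(F)$ for $\cS(F^+,F^-)$. We always have $\cS(F)\ge2|F^-|$, and we have $\cS(F)\ge1-\det F$ when $|F^-|\le1$. The first inequality and Jensen's inequality give quasiconvexity at $A$ if $|A^+|+|A^-|\ge1$.

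Otherwise let $v=Ax+\varphi$ with $\varphi$ smooth and $Q$-periodic, and let $f\coloneqq\partial_{\bar z}v$. Since $|\int_Qf|=|A^-|<1$, the functional $\int_Q(\frac12|\nabla\zeta|^2+|\zeta|-f\cdot\zeta)$ has a minimizer among periodic $\C$-valued $H^1$ functions. The function $\eta\coloneqq f+\Delta\zeta$ satisfies $|\eta|\le1$, with $\eta=\zeta/|\zeta|$ on $Z\coloneqq\{\zeta\ne0\}$. In particular, $\zeta\in H^2$. Integration by parts gives $\int_Q\Delta\zeta\cdot\zeta(|\zeta|^2+\delta)^{-1/2}\le0$, and letting $\delta\to0$ yields $|Z|\le\int_Z|f|$.

The map $\tilde v\coloneqq v+4\partial_z\zeta$ satisfies $\partial_{\bar z}\tilde v=\eta$, so $1-\det\nabla\tilde v\le2$. Almost everywhere outside $Z$ we have $\nabla^2\zeta=0$, hence $\nabla\tilde v=\nabla v$ and $|f|\le1$. Therefore
\[
\int_Q\cS(\nabla v)\ge\int_{Q\setminus Z}(1-\det\nabla\tilde v)+2|Z|\ge\int_Q(1-\det\nabla\tilde v)=1-\det A=\cS(A).\qedhere
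\]
\end{proof}

\begin{theorem}[{\cite{ADM}; \cite[Theorem~5.47]{AFP}}]\label{adm-lsc}
Let $f\colon\M\to[0,\infty)$ be quasiconvex with at most linear growth and recession function $f^\infty$. Let $O$ be a bounded open set. Then $u\mapsto\int_Of(\nabla u)\de x+f^\infty(D^su)(O)$ is lower semicontinuous on $BV(O;\R^2)$ with respect to $L^1$ convergence.
\end{theorem}

A \emph{laminate of finite order} is obtained from a Dirac mass by finitely many splittings of an atom into two atoms that have the same barycenter and differ by a matrix of rank at most one.

\begin{lemma}[{\cite[Lemma~3.2]{MS}}]\label{lam}
Let $\sum_i\pi_i\delta_{F_i}$ be a laminate of finite order with barycenter $A$, and let $\eps>0$. There are $\varphi\in W^{1,\infty}_0(Q;\R^2)$ and a measurable partition $\{Q_i\}$ of $Q$ such that $|Q_i|=\pi_i$ and $\sum_i\int_{Q_i}|A+\nabla\varphi-F_i|\de x\le\eps$.
\end{lemma}

The $F_i$ need not be distinct, since the sets can be subdivided.

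\section{The relaxed energy of harmonic materials}\label{sec3}

\subsection{The closed formula}
Fix an admissible pair $(W,\psi)$. For $0\le\gamma\le\beta$, let $\rho(\gamma)$ be the unique minimizer of $w(r)+\gamma r^2$ over $r\ge0$. The function $\rho$ is continuous and nonincreasing, and $\rho(0)=1$. Also $\rho(\beta)>0$, because $w(r)\le(1-r)w(0)$ on $[0,1]$. For $0\le\gamma<\beta$, set
\begin{equation}\label{params}
c(\gamma)\coloneqq\frac{\beta}{\beta-\gamma},\qquad\theta(\gamma)\coloneqq\frac{\rho(\gamma)}{c(\gamma)},\qquad T(\gamma)\coloneqq\int_0^\gamma c(\sigma)\rho(\sigma)\de\sigma.
\end{equation}
Then $\theta$ decreases strictly from $1$ to $0$, and $T$ is an increasing homeomorphism of $[0,\beta)$ onto $[0,\infty)$. We will use the identities
\begin{equation}\label{ident}
\begin{gathered}
\int_0^\gamma\rho^2=\min_{r\ge0}\big(w(r)+\gamma r^2\big)=w(\rho(\gamma))+\gamma\rho(\gamma)^2,\\
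\int_0^\gamma c^2=\gamma c(\gamma)=\beta(c(\gamma)-1).
\end{gathered}
\end{equation}
The first holds because the minimum is a concave function of $\gamma$ with supergradient $\rho(\gamma)^2$.

For $\tau=T(\gamma)$, write $\rho_\tau\coloneqq\rho(\gamma)$ and $\theta_\tau\coloneqq\theta(\gamma)$. For $a,s\in\C$, define
\begin{equation}\label{D}
D_\tau(a,s)\coloneqq\theta_\tau\,\cS\Big(\frac a{\rho_\tau},\frac s{\theta_\tau}\Big)=2|s|+\theta_\tau\Big(\Big(1-\frac{|s|}{\theta_\tau}\Big)_+^2-\frac{|a|^2}{\rho_\tau^2}\Big)_+.
\end{equation}
This function is continuous and nonincreasing in $\tau$, and it is Lipschitz in $(a,s)$ uniformly in $\tau$. Under the substitution $\tau=T(\gamma)$,
\begin{equation}\label{subst}
D_\tau(a,s)\de\tau=\Big[2c\rho|s|+\big((\rho-c|s|)_+^2-|a|^2\big)_+\Big]\de\gamma .
\end{equation}

\begin{theorem}[Closed formula]\label{main}
Let $(W,\psi)$ be admissible and let $L\ge1$. For every $(g,G_1,\dots,G_L)\in X_L$,
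\begin{equation}\label{rep}
I_L(g,G_1,\dots,G_L)=\int_\Omega H_L(\nabla g,G_1,\dots,G_L)\de x+\Phi(D^sg)(\Omega),
\end{equation}
where, with $B_0\coloneqq A$,
\begin{equation}\label{HL}
\begin{split}
&H_L(A,B_1,\dots,B_L)\coloneqq W^{**}(B_L)\\
&\qquad+\max_{0\le t\le\kappa}\Big\{\sum_{\ell=1}^L\Phi_t(B_{\ell-1}-B_\ell)+\int_0^tD_\tau(A^+,A^--B_L^-)\de\tau\Big\}.
\end{split}
\end{equation}
In particular, $H_1$ is the Choksi--Fonseca density \eqref{cell}.
\end{theorem}

The last assertion follows by applying \eqref{rep} and the representation theorem of \cite{CF} to $g(x)=Ax$ and $G_1=B$. Note that $H_L$ is continuous and that
\begin{equation}\label{growth}
0\le H_L\le C\Big(1+|A|+\sum_{\ell=1}^L|B_\ell|^2\Big).
\end{equation}

\subsection{The lower bound}
The next lemma supplies two parameters: $t$ is a multiplier for the total amount of jump, and $q$ is a multiplier for the anticonformal part of $B_L$.

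\begin{lemma}\label{minorant}
There are functions $U_t\colon\C^2\to\R$, $t\ge0$, jointly continuous in all variables, with the following properties.
\begin{itemize}
\item[(a)] The function $F\mapsto U_t(F^+,F^-)$ is quasiconvex and bounded below. It has at most linear growth, and its recession function is $2t|F^-|$.
\item[(b)] For $q\in\C$, let $P_q(F)\coloneqq W^{**}(F)-\beta|F^--q|^2$. Then $P_q$ is convex and
\[
W(F)\ge P_q(F)+U_t(F^+,F^--q)\qquad\text{for all }F\in\M.
\]
\item[(c)] For all $A,B\in\M$ and $t\ge0$, there is $q\in\C$ such that
\[
P_q(B)+U_t(A^+,A^--q)\ge W^{**}(B)+\int_0^tD_\tau(A^+,A^--B^-)\de\tau.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=T(\bar\gamma)$. For $0\le\gamma\le\bar\gamma$, define
\[
k(\gamma)\coloneqq\frac{t-T(\gamma)}\beta,\qquad R(\gamma)\coloneqq\rho(\gamma)+k(\gamma).
\]
The function $R$ is positive and nonincreasing, and $(\beta-\gamma)k'=-\rho$. For every $y\in\R$, the derivative of $(\beta-\gamma)(k-y)^2$ is therefore $\rho^2-(R-y)^2$. Consequently,
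\begin{equation}\label{key}
\int_0^\sigma\big((R-y)^2-\rho^2\big)\de\gamma=\beta\Big(\frac t\beta-y\Big)^2-(\beta-\sigma)(k(\sigma)-y)^2,\qquad0\le\sigma\le\bar\gamma.
\end{equation}
Comparing the coefficients of $y$ when $\sigma=\bar\gamma$ gives $\int_0^{\bar\gamma}R=t$. We define
\begin{equation}\label{U}
\begin{split}
U_t(a,b)&\coloneqq\int_0^{\bar\gamma}R^2\,\cS\Big(\frac aR,\frac bR\Big)\de\gamma-\frac{t^2}\beta\\
&=2t|b|-\frac{t^2}\beta+\int_0^{\bar\gamma}\big((R-|b|)_+^2-|a|^2\big)_+\de\gamma.
\end{split}
\end{equation}
Joint continuity is clear. Property (a) follows from Theorem~\ref{sverak} and the boundedness of the last integral.

We prove (b). The function $P_q$ is $w^+(|F^+|)$ plus an affine function, so it is convex. It remains to show that $U_t(a,b)\le w^-(|a|)+\beta|b|^2$. The last integrand in \eqref{U} is positive exactly where $R>|a|+|b|$. This set is an initial interval of $[0,\bar\gamma]$. Let $\sigma$ be its right endpoint, with $\sigma=0$ if it is empty. By \eqref{key},
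\[
U_t(a,b)\le2t|b|-\frac{t^2}\beta+\beta\Big(\frac t\beta-|b|\Big)^2+\int_0^\sigma(\rho^2-|a|^2)\de\gamma=\beta|b|^2+\int_0^\sigma(\rho^2-|a|^2)\de\gamma .
\]
Choosing $r=\min\{|a|,1\}$ in \eqref{ident} bounds the last integral by $w^-(|a|)$.

We prove (c). Put $a\coloneqq A^+$, $s\coloneqq A^--B^-$, and $y\coloneqq|s|$. Now let $\sigma$ be the right endpoint of the initial interval of $[0,\bar\gamma]$ on which $\rho>|a|+cy$, again with $\sigma=0$ if it is empty. Set $Y\coloneqq k(\sigma)+c(\sigma)y$. Choose $b$ with $|b|=Y$ and $|b-s|=Y-y$, and let $q\coloneqq A^--b$. Then $B^--q=b-s$. If $\sigma>0$, we have $Y\le R(\sigma)\le R$ on $[0,\sigma]$. In either case, \eqref{U} and \eqref{key} give
\[
U_t(a,b)\ge\beta Y^2-\beta c(\sigma)y^2+\int_0^\sigma(\rho^2-|a|^2)\de\gamma .
\]
Using \eqref{ident} and \eqref{subst}, we conclude that
\begin{align*}
U_t(a,b)-\beta(Y-y)^2&\ge2\beta k(\sigma)y+\beta(c(\sigma)-1)y^2+\int_0^\sigma(\rho^2-|a|^2)\de\gamma\\
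&=2ty+\int_0^\sigma\big((\rho-cy)^2-|a|^2\big)\de\gamma=\int_0^tD_\tau(a,s)\de\tau.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the inequality ``$\ge$'' in \eqref{rep}]
Let $u_{n_1,\dots,n_L}$ converge to $(g,G_1,\dots,G_L)$, and put $G_0\coloneqq\nabla g$. For open $O\subset\Omega$, let $\mathcal F(O)$ be the iterated lower limit of $E(u_{n_1,\dots,n_L};O)$. The set function $\mathcal F$ is nonnegative, increasing, and superadditive on disjoint open sets.

\emph{Step 1: fixed multipliers.} Fix $t\in[0,\kappa]$ and $q\in\C$. We have $\psi(\lambda,\nu)\ge t|\lambda|+\Phi_t(\lambda\otimes\nu)$ and $2|(\lambda\otimes\nu)^-|=|\lambda|$. Hence Lemma~\ref{minorant}(b) gives, for $u\in SBV$ with $\nabla u\in L^2$,
\begin{equation}\label{three}
E(u;O)\ge\int_OP_q(\nabla u)\de x+\mathcal U(u;O)+\Phi_t(D^su)(O),
\end{equation}
where
\[
\mathcal U(u;O)\coloneqq\int_OU_t\big((\nabla u)^+,(\nabla u)^--q\big)\de x+2t|(D^su)^-|(O).
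\]
By convexity, the iterated lower limit of the first term in \eqref{three} is at least $\int_OP_q(G_L)\de x$. By Lemma~\ref{minorant}(a) and $L$ applications of Theorem~\ref{adm-lsc}, that of the second term is at least $\mathcal U(g;O)$.

For the third term, write $g^{(k)}\coloneqq g_{n_1,\dots,n_k}$ and $g^{(0)}\coloneqq g$. Set $G^{(k)}_k\coloneqq\nabla g^{(k)}$ and, for $\ell>k$, $G^{(k)}_\ell\coloneqq\lim_{n_{k+1}}\cdots\lim_{n_\ell}\nabla g^{(\ell)}$. Define
\[
K_k\coloneqq\Phi_t(D^sg^{(k)})(O)+\sum_{\ell=k+1}^L\int_O\Phi_t\big(G^{(k)}_{\ell-1}-G^{(k)}_\ell\big)\de x.
\]
As $n_k\to\infty$, we have $G_\ell^{(k)}\rightharpoonup G_\ell^{(k-1)}$ in $L^2$ for $\ell\ge k$. Therefore, in the sense of distributions,
\[
D^sg^{(k)}=Dg^{(k)}-G^{(k)}_k\mathcal L^2\ \longrightarrow\ D^sg^{(k-1)}+\big(G^{(k-1)}_{k-1}-G^{(k-1)}_k\big)\mathcal L^2.
\]
The two measures on the right are mutually singular. The functional $\mathsf m\mapsto\Phi_t(\mathsf m)(O)$ is lower semicontinuous under distributional convergence, since it is the supremum of $\int\xi\cdot\mathrm d\mathsf m$ over $\xi\in C_c^\infty(O;\partial\Phi_t(0))$. It follows that $\liminf_{n_k}K_k\ge K_{k-1}$. The third term in \eqref{three} is $K_L$, so its iterated lower limit is at least $K_0$. Altogether,
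\begin{equation}\label{local}
\mathcal F(O)\ge\int_Of_{t,q}\de x+\Phi_t(D^sg)(O),
\end{equation}
where $f_{t,q}\in L^1(\Omega)$ is given by
\[
f_{t,q}\coloneqq P_q(G_L)+U_t\big((\nabla g)^+,(\nabla g)^--q\big)+\sum_{\ell=1}^L\Phi_t(G_{\ell-1}-G_\ell).
\]

\emph{Step 2: localization.} Take finitely many pairs $(t_i,q_i)$. Partition $\Omega$ into a Lebesgue null Borel set carrying $D^sg$ and Borel sets on each of which one $f_{t_i,q_i}$ is the largest. Approximate these sets from inside by compact sets, and choose small disjoint open neighborhoods of the compact sets. Apply \eqref{local} on each neighborhood, with $(t,q)=(0,0)$ on the first and with the corresponding $(t_i,q_i)$ on the others. Superadditivity gives
\[
\mathcal F(\Omega)\ge\int_\Omega\max_if_{t_i,q_i}\de x+\Phi(D^sg)(\Omega).
\]
Now let the pairs exhaust a countable dense subset of $[0,\kappa]\times\C$. Monotone convergence, continuity in $(t,q)$, and Lemma~\ref{minorant}(c) conclude the proof.
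\end{proof}

\subsection{Microstructures with prescribed jumps}
For $a,s\in\C$ and $m\in\R$, define
\begin{equation}\label{cE}
\cE(a,s,m)\coloneqq\int_0^\infty\big(D_\tau(a,s)-m\big)_+\de\tau.
\end{equation}
If $m\ge2|s|$, this is at most $\int_0^\beta\rho^2<\infty$, by \eqref{subst}.

The next proposition is the core of the upper bound. It allows any finite list of jump types. The resulting elastic energy depends on the list only through its sum and its total size.

\begin{proposition}\label{micro}
Let $B\in\M$ and let $M_1,\dots,M_J$, $J\ge1$, be rank-one matrices. Put $A\coloneqq B+\sum_jM_j$ and $m\coloneqq\sum_j|M_j|$. For every $\eps>0$ there are $\varphi\in W_0^{1,\infty}(Q;\R^2)$ and simple functions $\Gamma\colon Q\to\M$ and $\xi_j\colon Q\to[0,\infty)$ such that
\begin{gather*}
\int_Q\Gamma=B,\qquad\int_Q\xi_j=1,\qquad\sum_j|\xi_j-1||M_j|\le4,\\
\int_Q\Big|A+\nabla\varphi-\Gamma-\sum_j\xi_jM_j\Big|\de x\le\eps,\\
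\int_QW(\Gamma)\de x\le W^{**}(B)+\cE(A^+,A^--B^-,m)+\eps .
\end{gather*}
\end{proposition}

We first introduce the value function used in the proof. Write $M_j=p_j^0e_j$, where $p_j^0=|M_j|/2$ and $e_j=(z_j,s_j)$ with $|z_j|=|s_j|=1$. For $p\in\R^J$, let $z(p)\coloneqq\sum_jp_jz_j$, $s(p)\coloneqq\sum_jp_js_j$, and $|p|_1\coloneqq\sum_j|p_j|$. Let $\mathbf e_j$ be the coordinate vectors of $\R^J$, and let $\Delta\coloneqq\{p\in[0,\infty)^J:|p|_1\le1\}$.

A \emph{state} is a pair $(G,p)\in\M\times\Delta$, and its \emph{total matrix} is $G+\sum_jp_je_j$. A \emph{splitting} represents a state as a convex combination of two states whose total matrices differ by a matrix of rank at most one. Let $V(G,p)$ be the infimum of $\sum_i\pi_iW(G_i)$ over the weighted families of states $(\pi_i;G_i,p^i)$ obtained from $(G,p)$ by finitely many successive splittings. Then $0\le V(G,p)\le W(G)$. Moreover, $V$ is convex along each segment of states on which the total matrix moves in a direction of rank at most one.

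Translating all the $G_i^-$ by a constant preserves splittings, and $W$ is quadratic in $G^-$. Hence there is a function $v$ on $\C\times\Delta$ such that
\[
V(G,p)=\beta|G^-|^2+v\big(G^++z(p),p\big).
\]
We use two properties of $v$.
\begin{itemize}
\item[(V1)] $v(a,0)\le w(|a|)$ and $v(0,\mathbf e_j)\le w(1)=0$.
\item[(V2)] For each $c\ge1$, the function $v(a,p)+\beta(c-1)^2|s(p)|^2$ is convex along every segment in $\C\times\Delta$ whose direction satisfies $|\dot a|=c|s(\dot p)|$.
\end{itemize}
Property (V1) follows from $V\le W$. For (V2), take $G^-=(c-1)s(p)$ along the segment, so that the total matrix is $(a,cs(p))$.

\begin{lemma}[Staircase]\label{stair}
For every $j$ and every $\bar\gamma\in[0,\beta)$, with $\bar\theta\coloneqq\theta(\bar\gamma)$,
\[
v(0,\bar\theta\mathbf e_j)\le\int_0^{\bar\gamma}\big(\rho(\gamma)-c(\gamma)\bar\theta\big)^2\de\gamma .
\]
\end{lemma}

\begin{proof}
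Define the following functions of $\gamma$:
\[
f\coloneqq v(0,\theta\mathbf e_j),\qquad n\coloneqq\beta(c-1)^2\theta^2=\frac{\gamma^2\rho^2}\beta,\qquad\omega\coloneqq w(\rho)+n.
\]
Let $0\le\gamma'<\gamma\le\bar\gamma$. In this proof, primes denote values at $\gamma'$. Since $\theta<\theta'$, there are $\delta>0$ and $\delta'\in(0,1)$ such that
\[
\delta\rho=\delta'\rho',\qquad(1+\delta)\theta=(1-\delta')\theta'.
\]
Thus the point $P\coloneqq(\delta\rho,(1+\delta)\theta\mathbf e_j)$ lies on both of the segments
\[
\big(\sigma\rho,(1+\sigma)\theta\mathbf e_j\big),\ -1\le\sigma\le\delta,\qquad\big(\sigma\rho',(1-\sigma)\theta'\mathbf e_j\big),\ 0\le\sigma\le1.
\]
Because $\rho=c\theta$, property (V2) shows that $v+n\sigma^2$ is convex on the first segment and that $v+n'\sigma^2$ is convex on the second. With (V1), this gives
\[
(1+\delta)f\le\delta\omega+v(P)+n\delta^2,\qquad v(P)\le\delta'\omega'+(1-\delta')f'.
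\]
Combine these inequalities and divide by $(1+\delta)\theta=(1-\delta')\theta'$. Since $n\le\omega$ and $(\delta+\delta')\theta\le\theta'-\theta$, we obtain
\[
\frac f\theta-\frac{f'}{\theta'}\le\frac{\theta'-\theta}{\theta^2}\max\{\omega,\omega'\}.
\]
Sum over a partition of $[0,\bar\gamma]$, let its mesh tend to zero, and use $f(0)\le0$. Regarding the continuous function $\omega$ as a function of $\theta$, we find
\[
\frac{f(\bar\gamma)}{\bar\theta}\le\int_{\bar\theta}^1\frac{\omega}{\theta^2}\de\theta.
\]
By \eqref{ident}, $\omega(\gamma)=\int_0^\gamma c(\sigma)^2\big(\theta(\sigma)^2-\theta(\gamma)^2\big)\de\sigma$. By Fubini's theorem, the right-hand side above therefore equals
\[
\int_0^{\bar\gamma}c(\sigma)^2\int_{\bar\theta}^{\theta(\sigma)}\Big(\frac{\theta(\sigma)^2}{\vartheta^2}-1\Big)\de\vartheta\de\sigma=\frac1{\bar\theta}\int_0^{\bar\gamma}c(\sigma)^2\big(\theta(\sigma)-\bar\theta\big)^2\de\sigma.
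\]
Since $c\theta=\rho$, this is the claim.
\end{proof}

\begin{lemma}[Separation of the jump types]\label{sep}
Let $\bar\gamma\in[0,\beta)$, and let $\bar\rho,\bar c,\bar\theta$ be the values of $\rho,c,\theta$ at $\bar\gamma$. Suppose that $a\in\C$ and $p\in[0,\infty)^J$ satisfy
\begin{equation}\label{quadric}
|s(p)|\le\bar\theta,\qquad\frac{2|p|_1}{\bar\theta}=1-\frac{|a|^2}{\bar\rho^2}+\frac{|s(p)|^2}{\bar\theta^2}.
\end{equation}
Then $p\in\Delta$ and
\begin{equation}\label{vbound}
v(a,p)\le\int_0^{\bar\gamma}\big(\rho^2-|a|^2+c^2|s(p)|^2-2c\rho|p|_1\big)\de\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Use the variables $\alpha\coloneqq a/\bar\rho$, $r\coloneqq p/\bar\theta$, and $\varsigma\coloneqq s(r)$. Condition \eqref{quadric} describes the set
\[
\mathcal O\coloneqq\big\{(\alpha,r):r\in[0,\infty)^J,\ |\varsigma|\le1,\ 2|r|_1=1-|\alpha|^2+|\varsigma|^2\big\}.
\]
On $\mathcal O$ we have $|\varsigma|\le|r|_1\le1$, and so $p\in\Delta$. The directions in (V2) for the constant $\bar c$ are those with $|\dot\alpha|=|s(\dot r)|$. We split inside $\mathcal O$ along these directions.

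Suppose that $r_i,r_j>0$ for some $i\ne j$. If $|\varsigma|<1$, both $1-\varsigma\cdot s_i$ and $1-\varsigma\cdot s_j$ are positive. We can then choose $\dot r$, supported on $\{i,j\}$, such that
\[
\dot r_i>0>\dot r_j,\qquad\dot r_i+\dot r_j=\varsigma\cdot s(\dot r).
\]
If $|\varsigma|=1$, then $|r|_1=1$ and $s_i=s_j=\varsigma$. In this case $\dot r=\mathbf e_i-\mathbf e_j$ has the same properties, and $s(\dot r)=0$. In both cases, choose $\dot\alpha\perp\alpha$ with $|\dot\alpha|=|s(\dot r)|$.

Consider the maximal segment through $(\alpha,r)$ in the direction $(\dot\alpha,\dot r)$ on which all entries of $r$ are nonnegative. It is bounded, and each endpoint has fewer positive entries than the initial point. Expanding the squares shows that the equation defining $\mathcal O$ holds on the whole segment. The bound $|\varsigma|\le1$ also persists. This is clear if $s(\dot r)=0$. Otherwise $|\varsigma|<1$ at the initial point, and $\alpha\ne0$ at all other points of the segment. At those points $2|\varsigma|\le2|r|_1<1+|\varsigma|^2$, so $|\varsigma|$ cannot reach $1$.

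After finitely many such splittings, each point has at most one positive entry $r_j$. Its equation reads $|\alpha|=1-r_j$. It therefore lies on a segment from $(\zeta,0)$, with $|\zeta|=1$, to $(0,\mathbf e_j)$, and this segment also has an allowed direction.

We have thus split $(a,p)$ into points $(\bar\rho\zeta,0)$ and $(0,\bar\theta\mathbf e_j)$. By the barycenter condition, the latter have total weight $\phi\coloneqq|p|_1/\bar\theta$. Put $y\coloneqq|s(p)|$. Properties (V1), (V2) and Lemma~\ref{stair} give
\[
v(a,p)+\beta(\bar c-1)^2y^2\le(1-\phi)w(\bar\rho)+\phi\Big[\int_0^{\bar\gamma}(\rho-c\bar\theta)^2\de\gamma+\beta(\bar c-1)^2\bar\theta^2\Big].
\]
By \eqref{ident}, $\beta(\bar c-1)^2=\bar\gamma\bar c(\bar c-1)$, and the bracket equals $w(\bar\rho)+2\bar\gamma\bar\rho^2-2\bar\theta T(\bar\gamma)$. By \eqref{quadric}, $2\phi\bar\rho^2=\bar\rho^2-|a|^2+\bar c^2y^2$. Consequently,
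\[
v(a,p)\le w(\bar\rho)+\bar\gamma\bar\rho^2-\bar\gamma|a|^2+\bar\gamma\bar cy^2-2|p|_1T(\bar\gamma).
\]
By \eqref{ident} again, this is \eqref{vbound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{micro}]
Let $a\coloneqq A^+=B^++z(p^0)$ and $s\coloneqq A^--B^-=s(p^0)$. Then $m=2|p^0|_1$ is positive and at least $2|s|$. We claim that there is $\sigma\in[0,1]$ such that $\sigma p^0\in\Delta$ and
\begin{equation}\label{claim}
V(B,\sigma p^0)\le W^{**}(B)+\cE(a,s,m).
\end{equation}

\emph{Case 1: $|B^+|\ge1$.} Take $\sigma=0$ and use $W(B)=W^{**}(B)$.

\emph{Case 2: $|B^+|<1$ and $D_0(a,s)>m$.} For large $\tau$ we have $D_\tau(a,s)=2|s|$ if $s\ne0$, and $D_\tau(a,s)\le\theta_\tau\to0$ if $s=0$. Hence there is a first $t=T(\bar\gamma)$ such that $D_t(a,s)=m$. For $\tau<t$ we have $D_\tau(a,s)>2|s|$, so $|a|/\rho_\tau+|s|/\theta_\tau<1$. By continuity and \eqref{S}, the pair $(a,p^0)$ satisfies \eqref{quadric}. By \eqref{subst}, the right-hand side of \eqref{vbound} is
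\[
\int_0^t\big(D_\tau(a,s)-m\big)\de\tau=\cE(a,s,m).
\]
Thus \eqref{claim} holds with $\sigma=1$.

\emph{Case 3: $|B^+|<1$ and $D_0(a,s)\le m$.} The continuous function
\[
\sigma\mapsto\cS\big(B^++\sigma z(p^0),\sigma s\big)-\sigma m
\]
is positive at $0$ and nonpositive at $1$. Let $\sigma$ be its first zero. Before this zero the value of $\cS$ exceeds twice the modulus of its second argument, so the first alternative in \eqref{S} applies. By continuity, $(B^++\sigma z(p^0),\sigma p^0)$ satisfies \eqref{quadric} with $\bar\gamma=0$. Lemma~\ref{sep} gives $V(B,\sigma p^0)\le\beta|B^-|^2=W^{**}(B)$. This proves the claim.

Choose a family $(\pi_i;G_i,p^i)$ that realizes $V(B,\sigma p^0)$ up to $\eps$. The matrices
\[
F_i\coloneqq G_i+\sum_j\big(p^i_j+(1-\sigma)p_j^0\big)e_j,
\]
with weights $\pi_i$, form a laminate of finite order with barycenter $A$. Apply Lemma~\ref{lam}, and on $Q_i$ set $\Gamma\coloneqq G_i$ and $\xi_j\coloneqq p^i_j/p^0_j+1-\sigma$. Splittings preserve barycenters, so $\Gamma$ and $\xi_j$ have the required means. Finally, $\sum_j|\xi_j-1||M_j|=2|p^i-\sigma p^0|_1\le4$ on $Q_i$.
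\end{proof}

\subsection{The upper bound}
We first optimize over the list of jumps.

\begin{lemma}\label{celllemma}
Let $A,B_1,\dots,B_L\in\M$ and $\eps>0$. There are $\varphi\in W_0^{1,\infty}(Q;\R^2)$ and simple functions $\Gamma_1,\dots,\Gamma_L$ on $Q$ such that
\[
\int_Q\Gamma_\ell=B_\ell,\qquad|(\Gamma_\ell-\Gamma_L)-(B_\ell-B_L)|\le4\qquad(1\le\ell\le L)
\]
and, with $\Gamma_0\coloneqq A+\nabla\varphi$,
\[
\int_Q\Big(W(\Gamma_L)+\sum_{\ell=1}^L\Phi(\Gamma_{\ell-1}-\Gamma_\ell)\Big)\de x\le H_L(A,B_1,\dots,B_L)+\eps.
\]
\end{lemma}

\begin{proof}
Put $a\coloneqq A^+$ and $s\coloneqq A^--B_L^-$. Consider nonempty finite lists of rank-one matrices $M_j$, divided into $L$ groups so that the $\ell$th group has sum $B_{\ell-1}-B_\ell$. Let $\Psi(m)$ be the infimum of $\sum_j\psi(M_j)$ over those lists with $\sum_j|M_j|=m$, with $\inf\emptyset=+\infty$.

Taking unions of rescaled lists shows that $\Psi$ is convex. A pair $\pm M$ can be added to any group, and $M$ can be chosen of any size with $\psi(\pm M)=\kappa|M|$. Hence $\Psi$ is finite on a half-line, and
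\[
\inf_m\big(\Psi(m)-tm\big)=\begin{cases}\sum_\ell\Phi_t(B_{\ell-1}-B_\ell)&\text{if }0\le t\le\kappa,\\-\infty&\text{if }t>\kappa.\end{cases}
\]
The function $\cE(a,s,\cdot)$ is also convex and finite on a half-line, and
\[
\inf_m\big(\cE(a,s,m)+tm\big)=\begin{cases}\int_0^tD_\tau(a,s)\de\tau&\text{if }t\ge0,\\-\infty&\text{if }t<0.\end{cases}
\]
Indeed, for $t\ge0$ the inequality ``$\ge$'' is immediate from \eqref{cE}, and equality holds at $m=D_t(a,s)$ by monotonicity. The two domains share an open half-line, so Fenchel's duality theorem \cite[Theorem~31.1]{Roc} gives
\[
W^{**}(B_L)+\inf_m\big(\Psi(m)+\cE(a,s,m)\big)=H_L(A,B_1,\dots,B_L).
\]

Take an almost optimal list and apply Proposition~\ref{micro} with $B=B_L$. For $1\le\ell\le L$, let $\Gamma_\ell$ be $\Gamma$ plus the sum of $\xi_jM_j$ over the groups $\ell+1,\dots,L$. The mean values and the pointwise bounds follow from that proposition. For $\ell\ge2$, the integral of $\Phi(\Gamma_{\ell-1}-\Gamma_\ell)$ is at most the sum of $\psi(M_j)$ over the $\ell$th group. The same holds for $\ell=1$ up to an arbitrarily small error, because $\Phi$ is Lipschitz.
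\end{proof}

\begin{proof}[Proof of the inequality ``$\le$'' in \eqref{rep}]
\emph{Step 1: oscillating fields.} Let $\Omega_k$ be the union of the dyadic squares of side $2^{-k}$ contained in $\Omega$. On each such square, let $A^k$ and $B^k_\ell$ be the averages of $\nabla g$ and $G_\ell$. On $\Omega\setminus\Omega_k$, set $A^k\coloneqq\nabla g$ and $B_\ell^k\coloneqq G_\ell$. Then $A^k\to\nabla g$ in $L^1$ and $B_\ell^k\to G_\ell$ in $L^2$.

On each square, apply Lemma~\ref{celllemma} with $\eps=1/k$, and fill the square with periodic rescaled copies of the resulting fields. On $\Omega\setminus\Omega_k$, take $\varphi_k\coloneqq0$ and $\Gamma_\ell^k\coloneqq G_\ell$. If the periods are small enough, this defines $\varphi_k\in W_0^{1,\infty}(\Omega;\R^2)$ with $\|\varphi_k\|_\infty\le1/k$, together with fields $\Gamma^k_1,\dots,\Gamma^k_L$. By the continuity of $H_L$, \eqref{growth}, and $|\Omega\setminus\Omega_k|\to0$,
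\begin{equation}\label{step1}
\begin{split}
\limsup_{k\to\infty}\int_\Omega\Big(W(\Gamma_L^k)&+\Phi(A^k+\nabla\varphi_k-\Gamma_1^k)+\sum_{\ell=2}^L\Phi(\Gamma^k_{\ell-1}-\Gamma^k_\ell)\Big)\de x\\
&\le\int_\Omega H_L(\nabla g,G_1,\dots,G_L)\de x.
\end{split}
\end{equation}
Coercivity bounds $\Gamma_L^k$ in $L^2$. The pointwise estimate in Lemma~\ref{celllemma} then bounds every $\Gamma_\ell^k$ in $L^2$. The difference $\Gamma_\ell^k-G_\ell$ has mean zero on each square and vanishes outside $\Omega_k$. Hence $\Gamma^k_\ell\rightharpoonup G_\ell$ in $L^2$.

\emph{Step 2: the singular part.} Extend $g$ to $BV(\R^2;\R^2)$ with $|Dg|(\partial\Omega)=0$, and let $\tilde g_k$ be its mollifications. The mollifications of $\nabla g$ converge in $L^1$. Applying Jensen's inequality to those of $D^sg$, we get
\[
\limsup_{k\to\infty}\int_\Omega\Phi(\nabla\tilde g_k-A^k)\de x\le\Phi(D^sg)(\Omega).
\]
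Set $v_k\coloneqq\tilde g_k+\varphi_k$ and $\Gamma_0^k\coloneqq\nabla v_k$. Then $v_k\to g$ in $L^1$. By \eqref{step1} and the subadditivity of $\Phi$, the upper limit of
\[
\mathcal J_k\coloneqq\int_\Omega\Big(W(\Gamma_L^k)+\sum_{\ell=1}^L\Phi(\Gamma^k_{\ell-1}-\Gamma^k_\ell)\Big)\de x
\]
is at most the right-hand side of \eqref{rep}.

\emph{Step 3: the jumps.} Let $(z^k_{\ell,n})_n$ be given by Lemma~\ref{saw} for $M=\Gamma^k_{\ell-1}-\Gamma^k_\ell$. Choose $n(k)$ so that $z^k_{1,n(k)}$ has $L^1$ norm at most $1/k$ and interfacial energy at most $\int_\Omega\Phi(\Gamma_0^k-\Gamma_1^k)\de x+1/k$. As in \cite[Theorem~3.3]{BMMOZ}, we add one sequence for each level:
\[
u_{n_1,\dots,n_L}\coloneqq v_{n_1}+z^{n_1}_{1,n(n_1)}+\sum_{\ell=2}^Lz^{n_1}_{\ell,n_\ell}.
\]
The intermediate limit $g_{n_1,\dots,n_\ell}$ is obtained by stopping the sum at $\ell$, and its gradient is exactly $\Gamma_\ell^{n_1}$. The family therefore converges to $(g,G_1,\dots,G_L)$ in the sense of Definition~\ref{conv}. By the subadditivity of $\psi$,
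\[
\liminf_{n_2\to\infty}\cdots\liminf_{n_L\to\infty}E(u_{n_1,\dots,n_L};\Omega)\le\mathcal J_{n_1}+\frac1{n_1}.
\]
Letting $n_1\to\infty$ completes the proof of Theorem~\ref{main}.
\end{proof}

\subsection{Consequences and an explicit example}
For isotropic interfaces the maximum in \eqref{HL} can be evaluated.

\begin{corollary}\label{iso}
Let $W$ be as in Definition~\ref{adm}, let $\psi(\lambda,\nu)=\kappa|\lambda|$, and put $\Lambda\coloneqq\sum_{\ell=1}^L|B_{\ell-1}-B_\ell|_*$. Then
\begin{equation}\label{isoformula}
H_L(A,B_1,\dots,B_L)=W^{**}(B_L)+\int_0^\kappa\max\big\{\Lambda,\,D_\tau(A^+,A^--B_L^-)\big\}\de\tau.
\end{equation}
The additive formula $H_L=W^{**}(B_L)+\kappa\Lambda$ holds at $(A,B_1,\dots,B_L)$ if and only if
\[
\Lambda\ge\cS(A^+,A^--B_L^-).
\]
\end{corollary}

\begin{proof}
The expression maximized in \eqref{HL} is $(\kappa-t)\Lambda+\int_0^tD_\tau\de\tau$. Both statements follow because $D_\tau$ is continuous and nonincreasing in $\tau$, with $D_0=\cS$.
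\end{proof}

Thus, for isotropic interfaces, the intermediate levels enter the energy only through the length $\Lambda$ of the polygonal path from $A$ to $B_L$. The additivity threshold does not depend on $w$, $\beta$, or $\kappa$.

Next we consider classical deformations, for which all the fields coincide.

\begin{corollary}\label{diag}
For every admissible pair $(W,\psi)$ and every $B\in\M$,
\[
H_L(B,\dots,B)=QW(B)-\int_\kappa^\infty\theta_\tau\Big(1-\frac{|B^+|^2}{\rho_\tau^2}\Big)_+\de\tau .
\]
In particular, $H_L(B,\dots,B)<QW(B)$ if and only if $|B^+|<\rho_\kappa$.
\end{corollary}

\begin{proof}
Write $W(F)=f(|F^+|)-\beta\det F$, where $f(r)\coloneqq w(r)+\beta r^2$. Then
\[
QW(F)=f\big(\max\{|F^+|,\rho(\beta)\}\big)-\beta\det F.
\]
Indeed, the right-hand side is polyconvex, lies below $W$, and is reached by at most one rank-one splitting. By \eqref{ident} and \eqref{subst}, it follows that
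\[
QW(B)=W^{**}(B)+\int_0^\beta(\rho^2-|B^+|^2)_+\de\gamma=W^{**}(B)+\int_0^\infty D_\tau(B^+,0)\de\tau.
\]
Since $\Phi_t(0)=0$ and $D_\tau\ge0$, the maximum in \eqref{HL} is attained at $t=\kappa$.
\end{proof}

Under sufficient compression, therefore, jumps whose macroscopic effects cancel lower the energy below the elastic relaxation. This happens for every finite value of $\kappa$.

Finally, let $W=\mu\dist^2(\cdot,SO(2))$ with $\mu>0$. Then $w(r)=2\mu(r-1)^2$ and $\beta=2\mu$, and \eqref{params} gives
\[
\rho(\gamma)=\frac\beta{\beta+\gamma},\qquad\theta(\gamma)=\frac{\beta-\gamma}{\beta+\gamma},\qquad T(\gamma)=\mu\log\frac{\beta+\gamma}{\beta-\gamma}.
\]
Hence
\[
\theta_\tau=e^{-\tau/\mu},\qquad\rho_\tau=\tfrac12\big(1+e^{-\tau/\mu}\big).
\]
Substituting $\theta=e^{-\tau/\mu}$ in \eqref{isoformula} and using $\Lambda\ge2|A^--B_L^-|$ proves \eqref{model}. The threshold in Corollary~\ref{diag} is $\frac12(1+e^{-\kappa/\mu})$. It is strictly larger than the value $\frac12$ below which $QW<W$.

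We can also pass to rigid constituents by letting $\mu\to\infty$ in \eqref{isoformula}. The density tends to $+\infty$ unless $B_L$ lies in the convex hull of $SO(2)$. If it does, then
\[
\lim_{\mu\to\infty}H_L(A,B_1,\dots,B_L)=\begin{cases}\kappa\max\{\Lambda,\,1-\det A\}&\text{if }|A^+|+|A^-|\le1,\\ \kappa\Lambda&\text{otherwise.}\end{cases}
\]
For a contraction $A$, the total amount of jump is thus the larger of the prescribed disarrangement and the loss of signed area.

\section{Conclusions and outlook}\label{sec4}

For planar harmonic materials satisfying Definition~\ref{adm}, Theorem~\ref{main} answers the question in \cite{BMMOZ} of how the directly relaxed energy depends on the fields of a hierarchy. It also solves the Choksi--Fonseca cell problem for this class. The interaction between elasticity and disarrangements is governed by one scalar, the total amount $m$ of jump. For a given $m$, the elastic energy exceeds the convex envelope by $\cE(A^+,A^--B_L^-,m)$, whatever the orientations and levels of the jumps. The interfacial density then selects $m$.

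The result has several restrictions. It concerns spatially homogeneous densities and weak $L^2$ convergence at every level. We have not treated the variant in \cite{BMMOZ,BMMOZ2} in which intermediate gradients converge only as measures. We have also not computed the recursive densities of \cite{BMMOZ} beyond the first, which is $H_1$. As in \cite{CF}, the approximating maps need not be injective, and a non-interpenetration constraint would lead to a different problem.

Two extensions appear to need new ideas. The first concerns isotropic densities that are not quadratic in $F^-$. Both the translation by $q$ in Lemma~\ref{minorant} and the reduction from $V$ to $v$ use that structure. The second concerns three dimensions, where it is natural to begin with rigid constituents. If $A$ is a contraction and $u$ is an $SBV$ map on the unit cube with trace $Ax$ and $\nabla u\in SO(3)$ almost everywhere, must $\int_{S_u}|[u]|\de\cH^2\ge1-\det A$? In the plane, the corresponding inequality follows from \eqref{cell} and the limit $\mu\to\infty$ above. We do not know the answer in three dimensions.

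\end{document}
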